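# Constrained Online Control of Unknown Systems: The Regret–Violation Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of an unknown stable linear system when an oblivious adversary chooses the disturbances, the convex losses and the convex constraints. We determine the optimal trade-off between regret and cumulative constraint violation. Up to factors $T^{o(1)}$, regret $T^{r}$ and violation $T^{v}$ can be guaranteed together if and only if $r\ge\max\{2/3,\,1-v/2\}$. In particular, sublinear regret is compatible with subpolynomial violation. The upper bound needs only the values of the loss and the constraint along the learner's trajectory. It requires no safe initial controller and no Slater condition. The lower bound holds even if all losses and constraints are announced in advance. Our main tool is a nearly square-root regret bound for nonconvex bandits in which an observable potential decreases along an unknown quadratic vector field. The results concern minimax rates, and the controller is not computationally efficient.

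## 1 Introduction

In Online Convex Optimization (OCO), a learner makes a sequence of decisions and is compared with the best fixed decision in hindsight. Two extensions bring this model close to control. With *memory*, a decision affects several later rounds (Anava et al. 2015). With *adversarial constraints*, the learner must also limit its cumulative constraint violation (CCV) (Sinha and Vaze 2024). Liu et al. (2023) and Abdullah et al. (2026a) combine the two, with the control of constrained dynamical systems as a leading application.

The reduction from control to this model needs the dynamics. They are used to recover the disturbances and to parameterize controllers convexly. When the dynamics are unknown, the usual remedy is to estimate them and then treat the estimate as exact. Exploring for $S$ rounds can cost violation of order $S$. It leaves an error of order $S^{-1/2}$, which can cause violation in every later round. The resulting bound $S+T/\sqrt S$ is never below $T^{2/3}$. This raises a basic question: can a controller learn to respect constraints much more accurately than it knows the system?

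**Contributions.** We show that it can, and we determine the price in regret. For every $\eta>0$ and $1\le S\le T^{2/3}$, there is a controller with

$$
\mathbb E\mathcal R_T=\tilde O\big(T^{1+\eta}/\sqrt S\big),\qquad \mathbb E\mathcal V_T=\tilde O\big(T^{\eta}S\big)
$$

(Theorem 3). For fixed $\eta$, the hidden factors are polynomial in the input and output dimensions and in the stability parameters. Theorem 4 gives a matching lower bound. Together they determine all attainable pairs of exponents.

The upper bound rests on two constructions.

1. With an inexact model, the losses are nonconvex in the controller parameters. However, they satisfy a descent inequality along one unknown vector field of degree two. We prove that this alone permits bandit regret $N^{1/2+\eta}$ in $N$ rounds (Theorem 1).
2. Changing the controller causes violation, and so does keeping an infeasible one. We give a hierarchy of randomized probes that learns from infeasible controllers while switching rarely and leaving them quickly (Theorem 2).

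Proofs are in the Appendix.

## 2 Related work

**Constrained OCO and memory.** Without memory, Sinha and Vaze (2024) obtain regret $O(\sqrt T)$ and CCV $\tilde O(\sqrt T)$. Balasundaram et al. (2026) go below $\sqrt T$ violation in the plane. With memory, Abdullah et al. (2026a) obtain regret $\tilde O(\sqrt T)$ and CCV $O(T^{3/4})$ for a fixed window, and sharper bounds for separable linear functions with predictions. Abdullah et al. (2026b) treat dynamic benchmarks. These works give the learner convex functions of its own decisions.

**Constrained control.** For known dynamics, Li et al. (2021) and Jiang et al. (2025) enforce constraints that are given in advance. The closest work is Liu et al. (2023), who allow adversarial constraints. With known dynamics and full information, they obtain regret and CCV $\tilde O(T^{2/3})$ for convex losses. They also give a trade-off in which CCV stays above $\sqrt T$.

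For unknown dynamics, Hutchinson et al. (2026) obtain square-root regret with Gaussian noise, quadratic losses and known chance constraints. Ho et al. (2021) obtain finitely many mistakes, given a robust controller for each candidate model. Our benchmark only has to be feasible for the realized disturbances.

**Unknown dynamics without constraints.** Hazan et al. (2020) and Simchowitz et al. (2020) obtain regret $\tilde O(T^{2/3})$ under adversarial disturbances. Gradu et al. (2020) obtain $\tilde O(T^{3/4})$ with bandit feedback. We use the identification step and the controller parameterization of this line of work.

**Bandits and hidden convexity.** Adversarial bandit convex optimization in dimension $p$ has regret $\tilde O(p^{3/2}\sqrt T)$ (Bakhtiari et al. 2026). For losses that are convex after a reparameterization, Barakat et al. (2026), following Ghai et al. (2022), obtain bandit regret $O(T^{3/4})$ under a Hessian compatibility condition. Our structural condition is different. Lee and Valiant (2016) minimize star-convex functions offline by smoothing and cutting planes. Ahunbay (2024) studies deviations along vector fields in games.

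We follow the information-theoretic scheme of Russo and Van Roy (2016), Bubeck et al. (2015) and Bubeck and Eldan (2016). The new part is the construction of exploratory distributions without convexity.

**Summary.** We know of no earlier guarantee that combines unknown dynamics, adversarial disturbances and adversarial constraints.

## 3 Preliminaries

**Notation.** We write $a^+=\max\{a,0\}$. Vectors carry the Euclidean norm and matrices the operator norm. Signals vanish at times $t\le0$. A *filter* is a sequence $M=(M_i)_{i\ge0}$ of $d\times d$ matrices, acting by $(Mw)_t=\sum_iM_iw_{t-i}$. Products of filters are convolutions. For a probability measure $\pi$, we write $\pi(F)=\int F\,d\pi$. A constant $C_k$ depends only on $k$ and may change between occurrences.

**Background.** The system has inputs $u_t\in\mathbb R^d$ and outputs

$$
y_t=w_t+(Gu)_t\in\mathbb R^d,\qquad G_0=0 .
$$

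Here $w$ is the output under zero input. Unequal dimensions can be padded with zeros. Write $z_t=(y_t,u_t)$. The benchmark policy $u=Mw$ produces the trajectory

$$
z[M]=(w+GMw,\;Mw),
$$

which is affine in $M$. This is the Youla, or disturbance-response, parameterization.

**Learning Model & Assumptions.** The adversary fixes $G$, $w$ and functions $f_t,g_t$ before play. In round $t$, the learner sees $y_t$, chooses $u_t$, and then sees the two numbers $f_t(z_t)$ and $g_t(z_t)$. It knows only $T\ge3$, $d$, $\kappa\ge1$ and $\rho\in[1/2,1)$.

**Assumption 1.** $\|w_t\|\le1$ and $\|G_i\|\le\kappa\rho^i$.

**Assumption 2.** The functions $f_t,g_t:\mathbb R^{2d}\to\mathbb R$ are convex, and $|f_t(z)|,|g_t(z)|\le1+\|z\|^2$.

**Assumption 3.** The following benchmark set is nonempty:

$$
\mathcal M_T=\{M:\ \|M_i\|\le\kappa\rho^i\ \ \forall i,\quad g_t(z_t[M])\le0\ \ \forall t\le T\}.
$$

Regret and CCV are

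$$
\mathcal R_T=\sum_{t=1}^Tf_t(z_t)-\inf_{M\in\mathcal M_T}\sum_{t=1}^Tf_t(z_t[M]),\qquad \mathcal V_T=\sum_{t=1}^Tg_t(z_t)^+ .
$$

**Remark 1.** After rescaling, the model covers stable, partially observed state-space systems of any order, with $G_i=CA^{i-1}B$. If the state is observed, the feedback $u_t=-\mathsf Ky_t$ corresponds to $M_0=-\mathsf K$ and $M_i=\mathsf K(A-B\mathsf K)^{i-1}B\mathsf K$. The benchmark therefore covers the usual strongly stable linear controllers. An unstable system with a known stabilizing gain reduces to this model by a change of input. Several constraints can be replaced by their maximum.

**Vector fields.** Controller parameters will lie in a compact convex set $\mathcal X\subset\mathbb R^p$ that contains the unit ball and lies in the ball of radius $p$. Let

$$
\Xi=\{\xi:\mathbb R^p\to\mathbb R^p\text{ polynomial of degree}\le2:\ x+\xi(x)\in\mathcal X\ \ \forall x\in\mathcal X\}.
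$$

This set is convex. For $\xi\in\Xi$ and a Lipschitz function $F$ on $\mathcal X$, define

$$
\partial_\xi F(x)=\limsup_{h\downarrow0}\frac{F(x+h\xi(x))-F(x)}h .
$$

## 4 Algorithm Design & Analysis

### 4.1 From control to a game on slots

The controller first computes a rough estimate $\hat G$, whose accuracy does not depend on $T$. It then plays $u=Q(y-\hat Gu)$ for an adjustable filter $Q$. Put $\Delta=G-\hat G$. A fixed $Q$ implements the policy

$$
M(Q)=(I-Q\Delta)^{-1}Q .
$$

This map is nonlinear and unknown. Nevertheless, moving $Q$ along the field

$$
\xi^\star(Q)=(I-Q\Delta)\big(M^\star(I-\Delta Q)-Q\big)\tag{1}
$$

moves $M(Q)$ straight toward the benchmark $M^\star$. The field is unknown too, but it is quadratic in $Q$.

We group rounds into slots that are long enough for transients to decay. This leads to the following problem.

**The slot game.** There are $N$ slots. An adversary fixes $\xi^\star\in\Xi$, numbers $a_s\in[0,1]$, and $L$-Lipschitz functions $\hat f_s,\hat g_s:\mathcal X\to[0,1]$, where $L\ge1$. They satisfy

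$$
\partial_{\xi^\star}\hat f_s\le a_s-\hat f_s,\qquad \partial_{\xi^\star}\hat g_s\le-\hat g_s .\tag{2}
$$

The learner plays a point $x_s$ in each slot. A slot $s>1$ is *settled* if $x_s=x_{s-1}$.

- In a settled slot, the learner pays loss $\hat f_s(x_s)$ and violation $\hat g_s(x_s)$. It sees two fresh independent bits with these means, the *loss bit* and the *alarm bit*.
- In any other slot, it pays loss 1 and violation 1 and sees nothing.

Regret is the total loss minus $\sum_sa_s$.

**Lemma 1 (Reduction).** *Let $D=2d\kappa\log T/(1-\rho)$. There are $p,L,P_0\le D^{O(1)}$, a set $\mathcal X$ and a number $N\le T$, all known to the learner, with the following property. A slot-game strategy that guarantees expected regret $R\ge0$ and expected violation $V$ yields a controller with*

$$
\mathbb E\mathcal R_T\le P_0(R+1),\qquad\mathbb E\mathcal V_T\le P_0(V+1).
$$

### 4.2 Bandit learning under an unknown drift

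We first solve a problem in which switching is free.

**The drift game.** An adversary fixes $N$, a field $\xi^\star\in\Xi$, numbers $a_s\in[0,1]$, and Lipschitz functions $\ell_s,\Phi_s:\mathcal X\to[0,1]$ such that

$$
\partial_{\xi^\star}\Phi_s\le a_s-\ell_s\quad\text{on }\mathcal X .\tag{3}
$$

In round $s$, the learner plays $x_s$ and sees two bits with means $\ell_s(x_s)$ and $\Phi_s(x_s)$. Given the past, their joint law depends only on $s$ and $x_s$.

Convex bandits are the case $\Phi_s=\ell_s$, $\xi^\star(x)=x^\star-x$ and $a_s=\ell_s(x^\star)$. In general, neither the loss $\ell_s$ nor the potential $\Phi_s$ is convex or smooth.

**Theorem 1 (Drift game).** *For all integers $k\ge1$ and $H\ge3$, there is a learner with the following guarantee. If $N\le H$ and all $\ell_s,\Phi_s$ are $H$-Lipschitz, then*

$$
\mathbb E\sum_{s=1}^N\big(\ell_s(x_s)-a_s\big)\le K\sqrt N,\qquad K=(2p\log H)^{C_k}H^{2/k}.
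$$

*The learner does not need to know $N$.*

The proof relies on the next lemma. Given any guess $U$ for the potential, it supplies a short list of test distributions. For each field, one of the tests exposes any function that decreases along that field as different from $U$.

**Lemma 2 (Exploration).** *There is a finite set $\Xi_H\subset\Xi$ that approximates every field of $\Xi$ within $H^{-2}$, uniformly on $\mathcal X$, and has the following property. For every $H$-Lipschitz $U$, there are probability measures $\pi_1,\dots,\pi_J$ on $\mathcal X$ and a map $j:\Xi_H\to\{1,\dots,J\}$ such that*

$$
-\pi_{j(\xi)}(\partial_\xi F)\le K_1\|F-U\|_{L^2(\pi_{j(\xi)})}+1/H
$$

*for all $\xi\in\Xi_H$ and all $H$-Lipschitz $F$. Here $K_1=(2p)^{C_k}H^{2/k}$, and both $J$ and $\log|\Xi_H|$ are at most $(2p)^{O(1)}\log H$.*

**Discussion.** Smoothing over a ball is unsuitable here, because the good points may form a thin curved set. We instead smooth by following candidate fields for random durations. A suitable sequence of flows has the property that a small move along any candidate field can be imitated, to high order, by changing the durations. Integration by parts over the durations then expresses derivatives through function values.

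### 4.3 Learning from a controller while leaving it

A single alarm reveals that a point is infeasible, but it does not indicate a better direction. Holding the point in order to measure its total violation is too expensive. We therefore build a cheap statistic that serves as a potential in (3).

For a subset $\mathcal J$ of an integer interval, a *gap* is a maximal subinterval disjoint from $\mathcal J$. The next lemma applies the isolation idea of Valiant and Vazirani (1986) at $k$ scales.

**Lemma 3 (Isolation).** *Let $b\ge2$ be an integer and put $\sigma=(24\log_2b)^{-k}$. Every interval of at most $b^k$ slots has a random subset $\mathcal J$ with the following property. For each nonempty subset $E$ of the interval, with probability at least $\sigma$, we have $|E\cap\mathcal J|=1$ and $E$ meets at most $bk$ gaps.*

**The probe.** To probe a point $x$ on an interval $I$, let $I'$ be $I$ without its first slot. Draw $\mathcal J\subset I'$ from Lemma 3. Read the alarm bits of $I'$ in order, with two rules.

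- On an alarm in $\mathcal J$, or on the $(bk+1)$-th alarm read, stop.
- On any other alarm, skip the rest of the current gap.

The probe *occupies* the first slot of $I$, each slot it reads, and the slot just before each slot it reads. It plays $x$ in these slots, so every slot it reads is settled. Let $Z$ indicate that it read an alarm, and let $Y$ indicate that it stopped by the first rule.

**Lemma 4 (Drift of the probe).** *As functions of $x$, the means $\mathbb EY$ and $\mathbb EZ$ are $|I|L$-Lipschitz, and*

$$
\partial_{\xi^\star}\mathbb EY\le-\sigma\,\mathbb EZ .
$$

Unoccupied slots are handed to another learner, which works on shorter intervals.

> **Algorithm 1: Hierarchical probing** (integer parameters $S,k\ge1$)
>
> If $N<2S$, play arbitrarily. Otherwise, set $b=\lceil N^{1/k}\rceil$ and $H=\lceil3NL\rceil$, and start independent copies $\mathcal L_1,\dots,\mathcal L_k$ of the learner of Theorem 1. Call RUN$(k,I)$ on $S$ consecutive blocks $I$ of $\lfloor N/S\rfloor$ slots. Play arbitrarily in the remaining slots.
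>
> RUN$(j,I)$:
> 1. If $j=0$, play any point and return.
> 2. Obtain a point $x$ from $\mathcal L_j$ and probe it on $I$.
> 3. If $j=k$, choose in advance a uniform slot $s_0\in I'$. Also occupy $s_0-1$ and $s_0$ with $x$, and let $\hat F$ be the loss bit of $s_0$. If $j<k$, let $\hat F=0$.
> 4. When a maximal interval of unoccupied slots of $I$ begins, cut it into at most $b$ intervals of at most $b^{j-1}$ slots. Call RUN$(j-1,\cdot)$ on them in order.
> 5. At the end of $I$, give $\mathcal L_j$ two random bits with conditional means $\sigma(\hat F+Z)/2$ and $(\sigma\hat F+Y)/2$.

Step 4 can be carried out online, since $\mathcal J$ and $s_0$ determine the end of an unoccupied interval when it begins.

**Theorem 2 (Slot game).** *Algorithm 1 has expected regret at most $K'(N/\sqrt S+S)$ and expected violation at most $K'S$, where $K'=(2p\log H)^{C_k}H^{9/k}$.*

Take $k=\lceil9/\eta\rceil$ and apply Lemma 1. We have $H\le TD^{O(1)}$, and $S\le T/\sqrt S$ whenever $S\le T^{2/3}$. This proves the main result.

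**Theorem 3 (Regret and CCV for unknown systems).** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For every integer $1\le S\le T^{2/3}$, there is a randomized controller such that, on every instance satisfying Assumptions 1–3,*

$$
\mathbb E\mathcal R_T\le D^{C_\eta}\,\frac{T^{1+\eta}}{\sqrt S},\qquad \mathbb E\mathcal V_T\le D^{C_\eta}\,T^\eta S,\qquad D=\frac{2d\kappa\log T}{1-\rho}.
$$

**Discussion.** Fix $d,\kappa,\rho$, let $\eta\to0$ slowly with $T$, and take $S=\lceil D^{2C_\eta}T^{3\eta}\rceil$. Then regret is $o(T)$ and CCV is $T^{o(1)}$. At the other end, $S\approx T^{2/3}$ recovers the regret exponent of Hazan et al. (2020), now with adversarial constraints and bandit feedback.

Theorem 2 also applies to the model of Abdullah et al. (2026a), where both losses and constraints have memory $m$. One takes slots of $m$ rounds and $\xi^\star(x)=x^\star-x$. Only function values are then needed.

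## 5 The Price of Small Violation

The dependence on $S$ in Theorem 3 is necessary. The proof adapts the multi-scale random walk of Dekel et al. (2014).

**Theorem 4 (Lower bound).** *Let $d\ge3$ and $\kappa\ge3$. Suppose a controller guarantees $\mathbb E\mathcal R_T\le R$ and $\mathbb E\mathcal V_T\le V$ on all instances satisfying Assumptions 1–3. Then, for an absolute constant $c>0$,*

$$
R\ \ge\ \frac{c\,T}{(\log T)^{3/2}\sqrt{1+\min\{R,V\}}}.
$$

*This holds even if the state is observed, all $f_t,g_t$ are known in advance, and the benchmark is a static state feedback.*

Fix $d\ge3$, $\kappa\ge3$ and $\rho$. Call $(r,v)\in[0,1]^2$ *attainable* if, for every $\eta>0$, some controller guarantees expected regret $O(T^{r+\eta})$ and expected CCV $O(T^{v+\eta})$. Theorem 3 with $S=\lfloor T^{\min\{v,2/3\}}\rfloor$ and Theorem 4 give the frontier.

**Corollary 1.** *The pair $(r,v)$ is attainable if and only if $r\ge\max\{2/3,\ 1-v/2\}$.*

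**Discussion.** In the hard instance, the disturbance hides the gain of the system unless the input changes, and every change violates the constraint. Violation $V$ therefore buys accuracy only about $V^{-1/2}$, and regret pays for this error in every round. Theorem 3 shows that violation need not pay for it.

## 6 Conclusions

We determined the optimal exponents of regret and CCV for unknown linear systems under adversarial disturbances, losses and constraints. Three limitations remain. The learner of Theorem 1 comes from a minimax argument, and we do not give a polynomial-time version. The bounds match only up to $T^{o(1)}$, and the degree $C_\eta$ grows as $\eta\to0$. Finally, the guarantees hold in expectation against an oblivious adversary. Whether polylogarithmic violation is possible remains open.

## Appendix A: Proofs of Section 4

### A.1 Proof of Lemma 1

Put $\lambda=\sqrt\rho$ and $\beta=\kappa/(1-\lambda)$. Give filters the submultiplicative norm $\|M\|=\sum_i\lambda^{-i}\|M_i\|$. Fix $M^\star\in\mathcal M_T$. Then $\|G\|,\|M^\star\|\le\beta$.

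The controller projects every input onto the ball of radius $8\beta$. Hence $\|z_t\|\le r_0:=17\beta^2$ always. The same bound holds for $z_t[M]$ when $\|M\|\le8\beta$. On the ball of radius $r_0$, the functions $f_t,g_t$ are bounded by $\Gamma=1+r_0^2$. They are also $\Gamma$-Lipschitz there, because convexity and Assumption 2 on the ball of radius $2r_0$ give the constant $2(1+4r_0^2)/r_0\le\Gamma$.

**Rough identification.** Let $m_0$ be the least integer with $\lambda^{m_0}\le1/(32\beta^2)$, so that $\lambda^{-m_0}\le64\beta^2$. For $T_0=n_0+m_0$ rounds, play independent uniform inputs from $\{\pm d^{-1/2}\}^d$. Set

$$
\hat G_i=\frac d{n_0}\sum_{t=1}^{n_0}y_{t+i}u_t^\top\quad(1\le i\le m_0),
$$

and $\hat G_i=0$ otherwise. These $m_0$ estimates are unbiased. Changing one input changes each entry by at most $6\beta d/n_0$. The omitted tail of $G$ has norm at most $\beta\lambda^{m_0}\le1/(32\beta)$. By McDiarmid's inequality and a union bound, some $T_0\le D^{O(1)}$ ensures

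$$
\|\Delta\|\le1/(16\beta)
$$

with probability at least $1-1/T$. Failure contributes $O(\Gamma)$ to the expected regret and CCV. We condition on a successful identification phase.

**Controllers.** Let $m$ be the least integer with $\epsilon_0:=40\beta^2\lambda^m\le T^{-2}$. If $T<T_0+m$, the lemma is trivial. Otherwise, divide the remaining rounds into $N$ slots of $m$ rounds, leaving fewer than $m$ over.

In each slot, use a filter $Q=(Q_0,\dots,Q_{m-1})$ with $\|Q\|\le4\beta$, and play

$$
u_t=(Q\hat w)_t,\qquad\hat w=y-\hat Gu=w+\Delta u .
$$

Since $\|\hat w_t\|\le3/2$, we have $\|u_t\|\le6\beta$, so the projection is inactive.

Let $p=md^2$, and use the entries of $\sqrt p\,\lambda^{-i}Q_i/(4\beta)$ as coordinates $x$. The admissible filters form a set $\mathcal X$ between the balls of radii 1 and $p$, and $\|Q\|\le4\beta\|x\|$.

**Transients.** We have $\|Q\|\|\Delta\|\le1/4$, so $\|M(Q)\|\le6\beta$. Suppose $Q$ is used in rounds $t_0,\dots,t$. In those rounds, the error $e=u-M(Q)w$ satisfies $e_{t'}=(Q\Delta e)_{t'}$. At all times, $\|e_{t'}\|\le14\beta$. As $\Delta_0=0$, induction gives $\|e_{t'}\|\le14\beta\lambda^{t'-t_0}$ for all $t'\le t$. Consequently $\|(Ge)_t\|\le14\beta^2\lambda^{t-t_0}$.

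Let an underline denote truncation to the first $m$ coefficients. Truncating $M(Q)$ changes its inputs by at most $6\beta\lambda^m$. Thus, throughout a settled slot,

$$
\|z_t-z_t[\underline M(Q)]\|\le\epsilon_0 .\tag{4}
$$

Likewise, $\|z_t[M^\star]-z_t[\underline M^\star]\|\le\epsilon_0$ for all $t$.

**The drift inequalities.** For slot $s$, define

$$
\hat f_s(x)=\frac1m\sum_{t\in s}\frac{f_t(z_t[\underline M(Q)])+\Gamma}{2\Gamma},\qquad 
\hat g_s(x)=\frac1m\sum_{t\in s}\Big(\frac{g_t(z_t[\underline M(Q)])}{\Gamma}-\epsilon_0\Big)^+ .
$$

Both take values in $[0,1]$ and are convex functions of $\underline M(Q)$. Let $a_s$ be the value of the first at $\underline M^\star$. The second vanishes at $\underline M^\star$.

The derivative of $M(Q)=Q(I-\Delta Q)^{-1}$ in a direction $\dot Q$ is

$$
(I-Q\Delta)^{-1}\dot Q\,(I-\Delta Q)^{-1}.
$$

Its norm is at most $2\|\dot Q\|$, so we can take $L=16\beta^2$. In the direction (1), it equals $M^\star-M(Q)$. Truncation respects products and inverses, so along the truncated field the derivative of $\underline M(Q)$ is $\underline M^\star-\underline M(Q)$. Convexity now gives (2).

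The truncated field belongs to $\Xi$. Indeed,

$$
Q+\xi^\star(Q)=(I-Q\Delta)M^\star(I-\Delta Q)+Q\Delta Q
$$

has norm at most $(5/4)^2\beta+\beta<4\beta$.

**Simulation.** In a settled slot, the controller forms the two averages above from the observed values $f_t(z_t)$ and $g_t(z_t)$. It flips independent coins with these biases. By (4), each bias is within $\epsilon_0$ of its value in the slot game. The real and ideal runs can therefore be coupled to agree except with probability $2T\epsilon_0\le2/T$.

When they agree, a settled slot's normalized loss and violation exceed their ideal values by at most $2\epsilon_0$. In any other slot, they are at most 1. Also, $a_s$ is within $\epsilon_0$ of the normalized loss of $M^\star$. Hence

$$
\mathbb E\mathcal R_T\le2\Gamma mR+O(\Gamma(T_0+m)),\qquad \mathbb E\mathcal V_T\le\Gamma mV+O(\Gamma(T_0+m)).\qquad\blacksquare
$$

### A.2 Smoothing along flows

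Call a quantity *tame* if it is at most $(2p)^{C_k}$. Identify fields with their coefficient vectors in $\mathbb R^n$, where $n\le p(p+1)^2$. A field in $\Xi$ is bounded by $2p$ on the unit ball, so its coefficients are $O(p)$.

The next lemma combines ideas from accessibility theory (Krener 1974), the expansion of flows (Agrachev and Gamkrelidze 1978), and integration by parts on paths (Bismut 1981). We prove the quantitative form that we need.

**Lemma 5.** *Let $e_1,\dots,e_r\in\Xi$ with $1\le r\le n$. Let $\varepsilon\in(0,1)$, and let $U$ be Lipschitz on $\mathcal X$. There are jointly distributed random variables $X\in\mathcal X$ and $\chi_1,\dots,\chi_r\in\mathbb R$ such that:*

*(a) $\|\chi_i\|_{L^2}\le(2p)^{C_k}\varepsilon^{-1/k}$ for all $i$;*

*(b) for every $\xi=\sum_ic_ie_i\in\Xi$ and every $H$-Lipschitz $F$,*

$$
\Big|\mathbb E\,\partial_\xi F(X)-\mathbb E\Big[F(X)\sum_ic_i\chi_i\Big]\Big|\le\varepsilon H\|c\|_1;
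$$

*(c) $\mathbb E\,\partial_{e_i}U(X)\ge0$ for some $i$.*

*Proof.* Let $\varphi_i^t$ be the flow of $e_i$. Euler steps stay in $\mathcal X$, so $\varphi_i^t(\mathcal X)\subset\mathcal X$ for $t\ge0$. Fix a time unit $\tau>0$, to be chosen in Step 3. For a word $W=(i_1,\dots,i_A)$ and durations $\theta\in[0,\infty)^A$, write

$$
W_\theta=\varphi_{i_1}^{\tau\theta_1}\circ\cdots\circ\varphi_{i_A}^{\tau\theta_A}.
$$

**Step 1: a formal model of the derivative.** Let $\mathbb F$ be the vector space whose basis consists of the strings of length $1,\dots,k$ over $\{1,\dots,r\}$. Give $\mathbb F$ and $\mathbb R^A$ the $\ell_1$ norm. Write $[i]$ for a one-letter string. Let the operator $\mathsf D_i$ prepend $i$ to a string, sending strings of length $k$ to zero. Define

$$
\mathsf E_W(\theta)=e^{\theta_1\mathsf D_{i_1}}\cdots e^{\theta_A\mathsf D_{i_A}},\qquad 
\mathsf B_W(\theta)v=\sum_{a=1}^Av_a\,e^{\theta_1\mathsf D_{i_1}}\cdots e^{\theta_{a-1}\mathsf D_{i_{a-1}}}[i_a].
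$$

Any product of $k$ operators $\mathsf D_i$ vanishes. Hence $\|\mathsf E_W(\theta)^{\pm1}\|\le k(1+\|\theta\|_1)^k$. For concatenated words,

$$
\mathsf B_{WW'}(v,v')=\mathsf B_Wv+\mathsf E_W\mathsf B_{W'}v'.\tag{5}
$$

**Step 2: a word for which $\mathsf B_W$ has a tame right inverse.** First take all durations equal to 1. We claim that each string $\alpha$ of length $l\le k$ has a word $W_\alpha$ of at most $4^l$ letters and a vector $v_\alpha$ with $\|v_\alpha\|_1\le4^l$ such that

$$
\mathsf B_{W_\alpha}v_\alpha=\alpha+\text{a combination of longer strings}.
$$

For $\alpha=[i]$, take the word $(i)$ and $v_\alpha=1$. For the string $i\alpha$, take the word $W_\alpha W_\alpha(i)W_\alpha$ and the vector $(v_\alpha,-2v_\alpha,0,v_\alpha)$. With $\mathsf E=\mathsf E_{W_\alpha}$, identity (5) gives the image

$$
\big((I-\mathsf E)^2+\mathsf E^2(e^{\mathsf D_i}-I)\big)\mathsf B_{W_\alpha}v_\alpha .
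$$

The operator in parentheses is $\mathsf D_i$ plus terms that increase length by at least two. This proves the claim.

From now on, let $W$ be the concatenation of all the $W_\alpha$. Its length $A\le k(4r)^k$ is tame. Let the linear map $\mathsf V:\mathbb F\to\mathbb R^A$ send $\alpha$ to $v_\alpha$, placed in the block of $W_\alpha$. By (5),

$$
\mathsf B_W(\mathbf 1)\mathsf V=I+\mathsf N,
$$

where $\mathsf N$ has tame norm and increases length. The inverse $\sum_{l<k}(-\mathsf N)^l$ therefore has tame norm.

The first derivatives of $\mathsf B_W$ are tame on $[0,2]^A$. So there is $\delta\le1/2$, with $1/\delta$ tame, such that on the cube $\Theta=\mathbf 1+[-\delta,\delta]^A$ the right inverse

$$
\mathsf B^\dagger(\theta)=\mathsf V\big(\mathsf B_W(\theta)\mathsf V\big)^{-1}
$$

exists and has tame norm and tame first derivatives.

**Step 3: comparison with the true flows.** For a vector field $\zeta$, put $\mathcal D_i\zeta=(\nabla e_i)\zeta-(\nabla\zeta)e_i$, where $\nabla$ denotes the Jacobian. Define a linear map from $\mathbb F$ to vector fields by

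$$
\operatorname{ev}(j_1\cdots j_l)=\tau^{l-1}\mathcal D_{j_1}\cdots\mathcal D_{j_{l-1}}e_{j_l}.
$$

Consider a trajectory in $\mathcal X$ that follows the fields $e_i$ piecewise, for total time at most $4A\tau$. Let $i(t)$ index the field that acts $t$ time units before the end. Let $P_t\zeta$ be the value of $\zeta$ at that point of the trajectory, transported to the endpoint by the Jacobian of the remaining flow. Differentiation gives

$$
\tfrac{d}{dt}P_t\zeta=P_t(\mathcal D_{i(t)}\zeta).
$$

Integrating this identity $k$ times yields

$$
P_t\zeta=\sum_{l<k}\int_{0<t_1<\dots<t_l<t}P_0\big(\mathcal D_{i(t_1)}\cdots\mathcal D_{i(t_l)}\zeta\big)+\int_{0<t_1<\dots<t_k<t}P_{t_1}\big(\mathcal D_{i(t_1)}\cdots\mathcal D_{i(t_k)}\zeta\big).\tag{6}
$$

Take $\zeta=e_j$. The first sum is then $\operatorname{ev}(\mathsf E[j])$ at the endpoint, where $\mathsf E$ is the formal operator of the last $t$ time units. The fields in the last integral have degree at most $k+2$ and tame coefficients, so they are tame on $\mathcal X$. By Grönwall's inequality, the Jacobians have norm at most 2 once $1/\tau$ exceeds a tame bound. The last integral is then at most $\tau^k$ times a tame factor.

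Fix $x_0\in\mathcal X$ and a composition $\psi$ of the flows with total time at most $2A\tau$. Let $\mathsf E_\psi$ be its formal operator, and put $X(\theta)=\psi(W_\theta x_0)$. The derivative of $X$ in $\theta_a$ is $\tau$ times the transported field $e_{i_a}$. By (6), for $\theta\in\Theta$,

$$
\big\|\nabla X(\theta)v-\tau\operatorname{ev}\big(\mathsf E_\psi\mathsf B_W(\theta)v\big)(X(\theta))\big\|\le(2p)^{C_k}\tau^{k+1}\|v\|_1 .
$$

Define $v_i(\theta)=\tau^{-1}\mathsf B^\dagger(\theta)\mathsf E_\psi^{-1}[i]$. Choose $\tau$ to be $\varepsilon^{1/k}$ divided by a large enough tame number. This choice does not depend on $\psi$ or $x_0$, and it gives

$$
\|\nabla X(\theta)v_i(\theta)-e_i(X(\theta))\|\le\varepsilon .\tag{7}
$$

**Step 4: integration by parts.** Draw $\theta\in\Theta$ with density

$$
\omega(\theta)=\prod_{a=1}^A\frac1\delta\cos^2\frac{\pi(\theta_a-1)}{2\delta},
$$

and set $X=X(\theta)$ and $\chi_i=-\operatorname{div}(\omega v_i)/\omega$. We have $\mathbb E(\partial\log\omega/\partial\theta_a)^2=\pi^2/\delta^2$. Since $\tau v_i$ and its first derivatives are tame, (a) follows.

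Let $v=\sum_ic_iv_i$. The function $F\circ X$ is Lipschitz and $\omega$ vanishes on the boundary of $\Theta$, so

$$
\mathbb E\Big[F(X)\sum_ic_i\chi_i\Big]=\mathbb E\big[\nabla(F\circ X)\cdot v\big].
$$

By (7), the points $X(\theta+hv)$ and $X+h\xi(X)$ are within $h\varepsilon\|c\|_1+o(h)$ of each other. Wherever $F\circ X$ is differentiable, the integrand on the right is therefore within $\varepsilon H\|c\|_1$ of $\partial_\xi F(X)$. This proves (b), for every choice of $x_0$ and $\psi$.

**Step 5: choosing $x_0$ and $\psi$.** Let $x_0$ minimize the continuous function $\tilde U(x)=\mathbb E\,U(W_\theta x)$ on $\mathcal X$. If $\theta'$ is an independent copy of $\theta$, then

$$
\mathbb E\,U(W_{\theta'}W_\theta x_0)=\mathbb E\,\tilde U(W_\theta x_0)\ge\tilde U(x_0).
$$

So some fixed $\theta'\in\Theta$ satisfies $\mathbb E_\theta U(W_{\theta'}W_\theta x_0)\ge\tilde U(x_0)$.

Let $\psi_t$ be the first $t$ time units of $W_{\theta'}$. The Lipschitz function $t\mapsto\mathbb E\,U(\psi_tW_\theta x_0)$ ends at least as high as it starts. It therefore has a nonnegative derivative at some $t$ that is not a switching time. Take $\psi=\psi_t$, and let $e_i$ be the field acting at that time. The reverse Fatou lemma gives (c). $\blacksquare$

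### A.3 Proof of Lemma 2

**The finite set.** Let $q=2np^3H^2$ and $\Xi_H=\Xi\cap q^{-1}\mathbb Z^n$. Then $\log|\Xi_H|=O(n\log q)$.

Given $\xi\in\Xi$, multiply the map $x+\xi(x)$ by $1-np^2/q$ and round its coefficients to $q^{-1}\mathbb Z$. Rounding moves its values on $\mathcal X$ by at most $np^2/q$. Since $\mathcal X$ contains the unit ball, the new map still sends $\mathcal X$ into itself. It defines a field of $\Xi_H$ within $2np^3/q=H^{-2}$ of $\xi$.

**Assigning fields to measures.** We proceed in stages. Let $\mathcal C$ be the convex hull of the unassigned fields. If $\mathcal C=\{0\}$, any measure works for the remaining field. Otherwise, let $\bar\xi$ be the centroid of $\mathcal C$ in its affine hull, and put

$$
\mu=\frac1{n+1},\qquad\mathcal C^\circ=(1-\mu)\bar\xi+\mu\mathcal C .
$$

Choose $e_1,\dots,e_r\in\mathcal C^\circ$ that form a basis of its linear span with maximal absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg 2004). By Cramer's rule, every point of $\mathcal C^\circ$, including $\bar\xi$, has coordinates in $[-1,1]$. Hence the coordinates $c(\xi)$ of any $\xi\in\mathcal C$ satisfy $\|c(\xi)\|_1\le n_1:=2n(n+1)$.

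Apply Lemma 5 with $\varepsilon=1/((n_1+1)H^2)$. Let $i$ be the index in (c), and define the linear functional

$$
\Lambda(\xi)=\mathbb E\Big[U(X)\sum_lc_l(\xi)\chi_l\Big].
$$

By (b) and (c), $\Lambda(e_i)\ge-\varepsilon H$. Assign to the law of $X$ every unassigned field with $\Lambda(\xi)\ge\Lambda(e_i)$. There is at least one, since $e_i\in\mathcal C$. For such a field, (b) and Cauchy–Schwarz give

$$
\mathbb E\,\partial_\xi F(X)\ge-\varepsilon H-n_1\max_l\|\chi_l\|_{L^2}\,\|F(X)-U(X)\|_{L^2}-n_1\varepsilon H .
$$

By (a), this is the required inequality.

**Counting the stages.** Write $e_i=(1-\mu)\bar\xi+\mu\zeta$ with $\zeta\in\mathcal C$. Then $e_i$ is the centroid of $(1-\mu)\mathcal C+\mu\zeta$. This subset of $\mathcal C$ has at least a $1/e$ fraction of its volume.

Grünbaum's theorem (1960) states that a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. So each stage either lowers the dimension of $\mathcal C$ or multiplies its volume by at most $1-e^{-2}$.

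An $l$-dimensional polytope with vertices in $\Xi_H$ has volume between $q^{-l}/l!$ and $O(p\sqrt n)^l$. There are thus $O(n\log q)$ stages per dimension, and $J=O(n^2\log q)$. $\blacksquare$

### A.4 Proof of Theorem 1

First suppose that $N$ is known. Restrict the learner to a finite net of $\mathcal X$ with mesh $1/((2K_1+1)H^2)$. It then has finitely many deterministic strategies, and regret is bounded. By the minimax theorem, it suffices to bound the expected regret against each known, finitely supported prior on instances.

Let $\xi\in\Xi_H$ be the approximation of $\xi^\star$. Inequality (3) holds for $\xi$ with additive error $1/H$. Fix a round $s$ and condition on the history. Let $\bar\ell,\bar\Phi$ be the posterior means of $\ell_s,\Phi_s$. Let $\ell_\xi,\Phi_\xi,a_\xi$ be the posterior means given also $\xi$. Since $\limsup$ is subadditive,

$$
\partial_\xi\Phi_\xi\le a_\xi-\ell_\xi+1/H .
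$$

Apply Lemma 2 with $U=\bar\Phi$ and $F=\Phi_\xi$. Then move each $\pi_j$ to the net, which costs at most another $1/H$. Writing $\|\cdot\|_j$ for the $L^2(\pi_j)$ norm, we get

$$
\pi_{j(\xi)}(\ell_\xi)-a_\xi\le K_1\|\Phi_\xi-\bar\Phi\|_{j(\xi)}+3/H .
$$

Let $q_j$ be the posterior probability that $j(\xi)=j$, and sample $x_s$ from $\pi=\sum_jq_j\pi_j$. The conditional expected regret of the round is

$$
\mathbb E\big[\pi_{j(\xi)}(\bar\ell)-a_\xi\big]\le\mathbb E\|\ell_\xi-\bar\ell\|_{j(\xi)}+K_1\,\mathbb E\|\Phi_\xi-\bar\Phi\|_{j(\xi)}+3/H .
$$

Let $I_s$ be the mutual information, under the posterior, between $\xi$ and the action and bits of this round. Let $h_\xi$ be either of the two differences above. Two applications of Cauchy–Schwarz, followed by Pinsker's inequality, give

$$
\mathbb E\|h_\xi\|_{j(\xi)}\le\sum_j\sqrt{q_j\,\mathbb E\|h_\xi\|_j^2}\le\sqrt{J\,\mathbb E\|h_\xi\|^2_{L^2(\pi)}}\le\sqrt{JI_s/2}.
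$$

Here we take $J$ to be the uniform bound from Lemma 2. The chain rule gives $\sum_s\mathbb EI_s\le\log|\Xi_H|$. The total expected regret is therefore at most

$$
(K_1+1)\sqrt{JN\log|\Xi_H|/2}+3 .
$$

If $N$ is unknown, restart on epochs of lengths $1,2,4,\dots$. Every epoch that starts has length at most $N\le H$. An incomplete epoch can be padded with $\ell_s=\Phi_s=a_s=0$, which satisfies (3) and adds no regret. Summing over epochs loses a factor of at most 4. $\blacksquare$

### A.5 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Number the slots using $k$ digits in base $b$. Independently for each digit position, choose $l$ uniformly from $\{1,\dots,\lceil\log_2b\rceil+1\}$, and retain each digit value independently with probability $2^{-l}$. Let $\mathcal J$ consist of the slots whose digits are all retained.

Consider any set of $h\ge1$ digit values. One of the at most $3\log_2b$ choices of $l$ satisfies $2h\le2^l<4h$. For that choice, exactly one of the $h$ values is retained with probability

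$$
h2^{-l}(1-2^{-l})^{h-1}\ge1/8 .
$$

Now descend the $b$-ary tree of intervals from its root. At each step, with conditional probability at least $1/(24\log_2b)$, exactly one of the children meeting $E$ is retained. In that case, continue into this child.

All $k$ steps succeed with probability at least $\sigma$. Then one element of $E$ lies in $\mathcal J$, and the others lie in at most $k(b-1)$ discarded intervals. Each discarded interval lies in a single gap. $\blacksquare$

*Proof of Lemma 4.* Draw independent alarm bits with means $\gamma_s=\hat g_s(x)$ for all $s\in I'$, including the slots that are not read. Let $E$ be the set of alarms. Then $Z=1$ exactly when $E\ne\emptyset$. Also, $Y=1$ exactly when $E$ meets $\mathcal J$ or meets more than $bk$ gaps.

Both indicators are increasing in $E$. Their means are therefore multilinear in $(\gamma_s)$, with partial derivatives in $[0,1]$. This gives the Lipschitz bounds. By (2),

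$$
\partial_{\xi^\star}\mathbb EY\le-\sum_s\gamma_s\frac{\partial\,\mathbb EY}{\partial\gamma_s}=-\mathbb E\,\#\{s\in E:\ Y(E)=1,\ Y(E\setminus\{s\})=0\}.
$$

The equality is the Margulis–Russo formula, which follows by conditioning on all bits except that of $s$. On the event of Lemma 3, the unique element of $E\cap\mathcal J$ is counted. Since $\mathcal J$ is independent of $E$, the expected count is at least $\sigma\Pr(E\neq\emptyset)$. $\blacksquare$

### A.6 Proof of Theorem 2

The case $N<2S$ is trivial, so assume $N\ge2S$.

**Each level plays a drift game.** Calls of the same level are disjoint in time, and each slot is read by at most one level. A level reads only settled slots in which its own point is played. We may thus generate each level's bits from its own independent randomness.

The intervals passed to level $j$ then depend only on the randomness of the higher levels. Conditional on that randomness, $\mathcal L_j$ faces a fixed sequence of at most $N$ intervals.

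For a call of level $k$, let $\bar f$ and $\bar a$ be the averages of $\hat f_s$ and $a_s$ over $I'$. At lower levels, let both be zero. The two bits given to $\mathcal L_j$ have means

$$
\ell=\sigma(\bar f+\mathbb EZ)/2,\qquad\Phi=(\sigma\bar f+\mathbb EY)/2 .
$$

These functions take values in $[0,1]$ and are $H$-Lipschitz. By (2) and Lemma 4, they satisfy (3) with $a=\sigma\bar a/2$. Theorem 1 therefore applies at every level.

**Regret.** Consider a block $I$ of level $k$ with point $x$. If $Z=0$, all slots of $I'$ are settled at $x$. In either case, the loss of the block is at most $1+|I'|(\bar f(x)+Z)$, while $\sum_{s\in I}a_s\ge|I'|\bar a$. All blocks have the same length, and fewer than $S$ slots are left over. By Theorem 1, the expected regret is at most

$$
2S+\frac NS\cdot\frac{2K\sqrt S}{\sigma}.
$$

**Number of calls.** Let $N_j$ count the calls of level $j$, and let $A_j$ count those with $Z=1$. A call with $Z=0$ leaves no slot unoccupied. Any other call leaves at most $bk+2$ unoccupied intervals. Hence $N_{j-1}\le b(bk+2)A_j$.

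At the top level, $A_k\le N_k=S$. For $1\le j<k$, Theorem 1 and Jensen's inequality give $\mathbb EA_j\le(2K/\sigma)\sqrt{\mathbb EN_j}$. With $K_2=2b(bk+2)K/\sigma$, we obtain

$$
\mathbb EN_{k-1}\le K_2S,\qquad \mathbb EN_{j-1}\le K_2\sqrt{\mathbb EN_j}\quad(1\le j<k).
$$

By induction, $\mathbb EN_j\le K_2^2S$ at every level.

**Violation.** A probe decides to read an alarm bit before that bit is drawn. Its expected violation in the slots it reads therefore equals the expected number of alarms read, which is at most $bk+1$. The call occupies at most $bk+3$ other slots, each costing at most 1. A call of level 0 covers one slot. The expected total violation is thus at most

$$
S+(k+1)(2bk+4)K_2^2S .
$$

Substituting $b\le2H^{1/k}$ and the values of $K$ and $\sigma$ proves both bounds. $\blacksquare$

## Appendix B: Proofs of Section 5

### B.1 Proof of Theorem 4

**The instance.** Only the first input coordinate has an effect, and we call it $u_t$. For $\theta\in\{\pm\epsilon\}$ with $\epsilon\le1/2$, let

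$$
y_t^{(1)}=u_{t-1},\qquad y_t^{(2)}=\theta u_{t-1}+\omega_t,\qquad y_t^{(3)}=\tfrac12 .
$$

Any further outputs are zero. This is a fully observed system with zero state matrix. Define

$$
g_t=\tfrac14\Big(\mathbf 1_{\{t\ge2\}}\,|u-y^{(1)}|+(u^2-1)^+\Big),\qquad f_t=\tfrac14y^{(2)}+g_t .
$$

These functions do not depend on $\theta$ or $\omega$. The constant input $u^\star=-\operatorname{sign}\theta$ is feasible, and it is produced by the static feedback $u=2u^\star y^{(3)}$. Assumptions 1–3 hold whenever $\max_t|\omega_t|\le1/2$.

Write $u_t=\bar u_t+e_t$, where $\bar u_t$ is the projection of $u_t$ onto $[-1,1]$. Both $|e_t|$ and $e_t^2$ are at most $(u_t^2-1)^+$. On every valid instance, therefore,

$$
4\mathcal R_T\ge\sum_{t<T}\theta(u_t-u^\star)+4\mathcal V_T\ge\epsilon\sum_{t<T}|\bar u_t-u^\star|+2\mathcal V_T .\tag{8}
$$

In particular, $\mathcal R_T\ge0$ and $\mathbb E\mathcal V_T\le V_0:=\min\{V,2R\}$.

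**The disturbance.** Let $l=\lfloor\log_2T\rfloor+1$, and let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Put $\omega_0=0$ and

$$
\omega_t=\omega_{t^-}+\nu_t,
$$

where the $\nu_t$ are independent centered Gaussians with standard deviation $1/(8l)$. Each $\omega_t$ is a sum of at most $l$ increments. The instance is thus invalid with probability at most $2Te^{-8l}\le0.01$. On observations that no valid instance produces, define the controller arbitrarily.

**Stopping.** The violation is a known function of the inputs. Modify the controller as follows: when its next input would bring the violation above $10V_0$, it plays zero from then on. The modified controller has violation $O(1+V_0)$ on every path. By Markov's inequality, for either sign of $\theta$, with probability at least $0.89$ the instance is valid and the modification is never triggered.

**Information.** Given the past, $y_t^{(2)}$ is Gaussian with mean $y^{(2)}_{t^-}+\theta(u_{t-1}-u_{t^--1})$ and variance $1/(64l^2)$. For the modified controller, the Kullback–Leibler divergence between the transcripts under the two signs is therefore

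$$
128\,l^2\epsilon^2\;\mathbb E\sum_{t\le T}(u_{t-1}-u_{t^--1})^2 .
$$

The intervals $[t^-,t]$ are distinct dyadic intervals. Each unit step lies in at most $l$ of them, and each integer is an endpoint of at most $l+1$ of them. Using $(u-u')^2\le6|\bar u-\bar u'|+3e^2+3e'^2$, we bound the sum by

$$
6l\sum_t|\bar u_t-\bar u_{t-1}|+3(l+1)\sum_te_t^2=O\big(l(1+V_0)\big).
$$

Choose $\epsilon=c'\,l^{-3/2}(1+V_0)^{-1/2}$ for a small absolute constant $c'$. By Pinsker's inequality, the two transcripts are within $0.1$ in total variation.

**Conclusion.** Call a run *wrong* if $\sum_{t<T}\bar u_t\ge0$ when $\theta>0$, or if $\sum_{t<T}\bar u_t<0$ when $\theta<0$. On a wrong run, $\sum_{t<T}|\bar u_t-u^\star|\ge T-1$.

For one of the two signs, the modified controller is wrong with probability at least $0.45$. So, with probability at least $0.3$, the instance is valid and the original controller is wrong. Regret is nonnegative on valid instances, so averaging the guarantee over them and using (8) gives

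$$
R\ge0.3\,\epsilon\,(T-1)/4 .
$$

Since $V_0\le2\min\{R,V\}$ and $l=O(\log T)$, the theorem follows. $\blacksquare$
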